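# Locking of the tip sensor in the order-reduced model of a cantilevered Mead-Marcus-type sandwich beam

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tip velocity sensor of a clamped-free Mead-Marcus beam is studied when the number of layers and the coefficients $B,C,P$ vary together with the mesh size $h$. For the PDE model, the sensor output is shown to be equivalent to the energy in every time $T>0$, with constants depending on $T$ alone. Next, the order-reduced Finite Differences of Özer and Aydin are considered, with two boundary relations adjusted so that the energy is conserved. Their best observability constant is always at least of order
$$h^2+\big(1+h^2B^T(4C+h^2P)^{-1}B\big)^{-1/2},$$
and it has exactly this order if $h^2P\le4C$. Hence the reduced model can lose observability although its spectral gap stays open. If $h^2P\le 2C$, measuring the velocity at any fixed number of nodes next to the tip does not help. Removing two averages from the shear equation gives a model which is observable uniformly in the mesh, the materials and the number of layers. Corresponding estimates are obtained for the half-life of the energy under tip feedback with gain at most one.

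## 1. Introduction

Sandwich beams are built by bonding stiff layers to compliant cores. Designers vary the number, thicknesses and moduli of the layers widely, so a sensor design is most useful if it can be trusted for all of these choices. In the Mead-Marcus theory [7, 11], a cantilever of unit length with $m$ cores has a bending displacement $z$ and a vector $\phi$ of shear angles satisfying
$$
\begin{cases}
\ddot z+z''''-B^T\phi'=0,\qquad -C\phi''+P\phi=-Bz''', & 0<x<1,\\
z=z'=0,\quad \phi=0, & x=0,\\
z''=z'''-B^T\phi=0,\quad \phi'=0, & x=1.
\end{cases}\tag{1.1}
$$
Here $B\in\mathbb R^m$, and $C,P$ are symmetric positive definite matrices. The quadruple $(m,B,C,P)$ is called a *laminate* below.

For a fixed three-layer beam, boundary stabilization is studied by Riesz bases in [14]. Özer and Aydin [13, Theorem 2.3] prove by multipliers that $\dot z(1,t)$ observes (1.1) for $m=1$ and $T>2$. No material constant appears in their inequality.

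Standard Finite Differences destroy such inequalities as $h\to0$, because the high frequencies crowd together [6, 9]. For hinged multi-layer beams this is repaired by Fourier filtering [2]. Schemes with averaged inertia need no filtering. Examples are the mixed elements of [4] for waves and the order-reduced scheme of [10] for a single beam; see [1] for a general criterion for waves. Order reduction is extended to (1.1) in [13, Theorem 5.1], for
$$m=1,\qquad T>6,\qquad 10B^2+h^2P\le4C.\tag{1.2}$$
The last condition has no counterpart for the PDE, and it is attributed there to the choice of multipliers.

These results concern the limit $h\to0$ for one beam. A different question does not seem to have been considered: *on a given mesh, how does the observability constant depend on the laminate?* The answer is governed by the number
$$\ell:=\big(1+h^2B^T(4C+h^2P)^{-1}B\big)^{1/2}.\tag{1.3}$$

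The main result, Theorem 6.1, concerns the order-reduced model with the conservative boundary closure of Remark 3.1. Its best constant is at least of order $h^2+1/\ell$, for every laminate, mesh and $T>0$. This order is exact if $h^2P\le4C$, which is weaker than (1.2). Thus the scheme itself needs a restriction involving the materials, although a much milder one than (1.2). Following the usage for parameter-dependent problems [3], the loss of observability is called *locking*. It occurs neither for the PDE nor for a staggered variant of the scheme (Theorem 5.4).

The multipliers used below are those of [13], with different weights. The new steps are the evaluation of the shear terms without absorbing them into the bending energy, a spectral gap independent of the laminate, and an upper bound for the tip values of the modes.

Throughout, the constants in $\lesssim$ and $\asymp$ are absolute, except for a dependence on the parameters shown as subscripts.

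## 2. Variational Form and Well-posedness

Choose $U$ with $U^TCU=I$ and $U^TPU=\operatorname{diag}(p_i)$, and let $\tau_i=(U^TB)_i^2$. Define
$$f(s):=s+sB^T(sC+P)^{-1}B=s+\sum_{i=1}^m\frac{\tau_is}{s+p_i}.\tag{2.1}$$
On $(0,\infty)$, $f$ is increasing and $f(s)/s$ is nonincreasing.

Let $A=-d^2/dx^2$ with the conditions $y(0)=y'(1)=0$. Eliminating $\phi$ as in [13] gives $-z'''+B^T\phi=f(A)z'$. Therefore (1.1) reads
$$\langle\ddot z,\zeta\rangle+\langle f(A)^{1/2}z',f(A)^{1/2}\zeta'\rangle=0$$
for all $\zeta$ in $V:=\{\zeta\in H^2(0,1):\zeta(0)=\zeta'(0)=0\}$. The second form is symmetric, continuous and coercive on $V$, which is compactly embedded in $L^2$. Hence (1.1) generates a unitary group on $V\times L^2$ and has a complete system of modes.

If the second form is $L^2$-continuous in $\zeta'$, then $z'\in\operatorname{Dom}(A)$. This is the case for the modes, and for strong solutions with or without a force at the tip.

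## 3. Semi-discretization by Order-reduced and Staggered Finite Differences

Let $N\ge2$, $h=1/N$, $\varepsilon=h^2/4$ and $x_j=jh$. (The present $N$ is $N+1$ in [13].) Define
$$\mathsf au(x):=\frac{u(x+\frac h2)+u(x-\frac h2)}2,\qquad \delta u(x):=\frac{u(x+\frac h2)-u(x-\frac h2)}h .$$
Inner products and norms on $[0,1]$ are computed by the trapezoidal rule for nodal functions, and by the midpoint rule for midpoint functions.

A grid function is of *sine type* if it is odd about $0$ and even about $1$. It is of *cosine type* if it is even about $0$ and odd about $1$. On either grid, these spaces have the orthonormal bases
$$o_n=\sqrt2\sin k_nx,\qquad e_n=\sqrt2\cos k_nx,\qquad k_n=(n-\tfrac12)\pi,\quad 1\le n\le N.$$
For $0<k<\pi/h$ let
$$c=\cos\frac{kh}2,\qquad \sigma=\frac2h\sin\frac{kh}2,\qquad \mu=\frac{\sigma^2}{c^2},\qquad\text{so that}\quad c^2=\frac1{1+\varepsilon\mu}.$$
A subscript $n$ denotes the value at $k_n$. The operator $\mathsf a$ multiplies $o_n$ and $e_n$ by $c_n>0$, while $\delta o_n=\sigma_ne_n$ and $\delta e_n=-\sigma_no_n$. On functions of these types put $D=\mathsf a^{-1}\delta$ and $A=-D^2$, so that $Ao_n=\mu_no_n$.

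The space $V$ now consists of the nodal functions with $z_0=0$, extended so that $z-z(1)$ is of cosine type. The order-reduced model, for $z\in V$ and nodal $\phi$ of sine type, is
$$
\begin{cases}
\mathsf a^2\ddot z+\delta^4z-B^T\delta\mathsf a\phi=0 & \text{at }x_1,\dots,x_{N-1},\\
\frac h2\mathsf a\ddot z-\delta^3z+B^T\mathsf a\phi=0 & \text{at }x_{N-1/2},\\
-C\delta^2\phi+P\mathsf a^2\phi=-B\,\mathsf a\delta^3z & \text{at }x_1,\dots,x_N.
\end{cases}\tag{OR}
$$

**Remark 3.1.** The interior equations and the force balance at the tip are those derived in [13]. Two boundary relations differ. First, $z_{-1}=z_1$ replaces $z_{-1}=0$. Second, the shear equation at $x_N$ replaces $\phi_N=\phi_{N-1}$. It is equivalent to $C\delta\phi+\frac h2(P\mathsf a\phi+B\delta^3z)=0$ at $x_{N-1/2}$, which is what order reduction gives for $\phi'(1)=0$.

Some adjustment is necessary here. The energy identity in [13] uses the additional assumptions $z_1=0$ and $\delta^2z_{N-1}=0$. Without them, the original relations give, for $m=1$ and $N=2$,
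$$\begin{pmatrix}\ddot z_1\\ \ddot z_2\end{pmatrix}=-64\begin{pmatrix}7-3\beta&-3\\5\beta-9&4\end{pmatrix}\begin{pmatrix}z_1\\z_2\end{pmatrix},\qquad \beta=\frac{B^2}{16C+3P}.$$
At $\beta=3$ the matrix has the eigenvalues $1\pm3i$, so some solutions grow exponentially. All statements below about the order-reduced model refer to (OR).

The first two equations of (OR) contain only $\psi=\mathsf a\phi$. The third is equivalent to $-C\delta^2\psi+P\mathsf a^2\psi=-B\,\mathsf a^2\delta^3z$. The *staggered model* keeps the first two equations and deletes the two factors $\mathsf a^2$ from the third:
$$-C\delta^2\psi+P\psi=-B\,\delta^3z\qquad\text{at all midpoints},\tag{ST}$$
with $\psi$ of sine type. For $B=0$ the two models coincide.

## 4. The Discretized Energy and the Discrete Multiplier

Let $\theta:=\mathsf a\delta z$, a nodal function of sine type. Solving the shear equation in the basis $\{o_n\}$ gives
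$$R:=-\delta^3z+B^T\psi=\mathsf aF(A)\theta.$$
Here $F=f$ for (OR), whereas for (ST)
$$F(s)=(1+\varepsilon s)f\Big(\frac s{1+\varepsilon s}\Big)=\ell^2s+\sum_i\frac{\tau_i}{(1+\varepsilon p_i)^2}\,\frac s{s+p_i/(1+\varepsilon p_i)}.\tag{4.1}$$
The last equality uses
$$\ell^2=1+\sum_i\frac{\tau_i}{p_i+1/\varepsilon}=\varepsilon f(1/\varepsilon).$$

Multiply the interior equations of motion by $h\zeta_j$ and the tip equation by $\zeta_N$, and sum by parts. Both models become
$$\mathcal M(\ddot z,\zeta)+\mathcal K(z,\zeta)=0\qquad(\zeta\in V),\tag{4.2}$$
where
$$\mathcal M(z,\zeta)=\langle\mathsf az,\mathsf a\zeta\rangle,\qquad \mathcal K(z,\zeta)=\langle R,\delta\zeta\rangle=\langle F(A)\mathsf a\delta z,\mathsf a\delta\zeta\rangle .$$
These forms are symmetric and positive definite. Hence the energy $E=\frac12\mathcal M(\dot z,\dot z)+\frac12\mathcal K(z,z)$ is conserved.

From now on the PDE is included as the case $h=0$, $N=\infty$, in which $\mathsf a=I$, $\delta=d/dx$, $c=\ell=1$, $\sigma=k$ and $F=f$. Unless a model is named, statements apply to all three. If $\mathsf az=z(1)+\sum u_ne_n$, then
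$$\theta=-\sum\sigma_nu_no_n,\qquad \mathcal K(z,z)=\sum\Lambda_nu_n^2,\qquad\text{where }\Lambda:=\sigma^2F(\mu).\tag{4.3}$$

**Lemma 4.1.** *For $z\in V$, the following hold on $[0,1]$:*
$$\max|z|\le2\|\theta\|,\qquad \max|\theta|\le\|\delta\theta\|\le\ell^{-1}\mathcal K(z,z)^{1/2}.$$

*Proof.* The first bound is clear for $h=0$. For $h>0$, the relations $z_{j+1}-z_{j-1}=2h\theta_j$ and $z_N-z_{N-1}=h\theta_N$ join $x_0$ to every node, going up through the even nodes and back through the odd ones. Thus $|z_j|\le2\langle|\theta|,1\rangle\le2\|\theta\|$. The second bound follows from $\theta(0)=0$. Since $\varepsilon\sigma^2\le1$ and $f(s)/s$ is nonincreasing,
$$F(\mu)\ge f(\sigma^2)\ge\ell^2\sigma^2,\tag{4.4}$$
which gives the third. ∎

Now define
$$q:=c^2+\frac{\mu F'(\mu)}{F(\mu)},\qquad \gamma:=\begin{cases}1&\text{for the PDE and (ST)},\\ \frac12\max\{h^2,1/\ell\}&\text{for (OR)}.\end{cases}$$
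In every case $\gamma\le1$ and $\gamma\ell\ge\frac12$.

**Lemma 4.2.** *For every $n$, $q_n\ge\gamma$.*

*Proof.* For the PDE, $c=1$ and $F'>0$. For (ST), the factor $1+\varepsilon s$ in (4.1) contributes $1-c^2$ to $\mu F'/F$, and the other factor is increasing.

Consider (OR). First, $q_n\ge c_N^2=\sin^2(\pi h/4)\ge h^2/2$. If $\varepsilon\mu\le1$, then $q\ge\frac12$. Otherwise $1/(\varepsilon\mu)\le2c^2$. Let $Y=f(\mu)/\mu$. By the Cauchy-Schwarz inequality,
$$Y^2\le\Big(1+\sum_i\frac{\tau_i}{p_i+1/\varepsilon}\Big)\Big(1+\sum_i\frac{\tau_i(p_i+1/\varepsilon)}{(\mu+p_i)^2}\Big)\le\ell^2\Big(f'(\mu)+\frac Y{\varepsilon\mu}\Big)\le2\ell^2qY.$$
Also $q\ge f'(\mu)/Y\ge1/Y$. Hence $2\ell^2q^2\ge1$. ∎

**Lemma 4.3.** *Let $Xz:=x\theta+\frac12z$ on $[0,1]$. For $z\in V$,*
$$\mathcal M(z,Xz)=\tfrac12z(1)^2-\tfrac\varepsilon2\theta(1)^2,\tag{4.5}$$
$$\mathcal K(z,Xz)\ge\gamma\,\mathcal K(z,z),\tag{4.6}$$
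*where (4.6) requires $z'\in\operatorname{Dom}(A)$ if $h=0$. For (OR), the term $\frac12\sum_i\tau_i\eta_i(1)^2$, with $\eta_i:=A(A+p_i)^{-1}\theta$, may be added to the right side of (4.6).*

*Proof.* For $h=0$, (4.5) is an integration by parts. For $h>0$, let $v=\mathsf az$ and $\bar v=v_{N-1/2}$, so that $\frac h2\theta_N=z_N-\bar v$. Then
$$\mathcal M(z,x\theta)=\frac12\sum_{j=1}^{N-1}x_j\big(v_{j+1/2}^2-v_{j-1/2}^2\big)+\bar v(z_N-\bar v)=-\frac12\|v\|^2+\frac12z_N^2-\frac12(z_N-\bar v)^2,$$
which proves (4.5).

Next, $\delta(x\theta)=\mathsf a\theta+x\delta\theta$, and every nodal function $u$ satisfies
$$\langle\mathsf au,x\delta u\rangle=\tfrac12u(1)^2-\tfrac12\|u\|^2.\tag{4.7}$$
If $y$ is of sine type, then $Dy(1)=0$, and therefore
$$\langle\mathsf aAy,x\delta y\rangle=-\langle\delta Dy,x\,\mathsf aDy\rangle=\tfrac12\langle Ay,y\rangle.\tag{4.8}$$
We claim that for $G(s)=s$, and for $G(s)=s/(s+p)$ with $p>0$,
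$$\langle\mathsf aG(A)\theta,x\delta\theta\rangle\ge\big\langle\big(AG'(A)-\tfrac12G(A)\big)\theta,\theta\big\rangle.\tag{4.9}$$
The first case is (4.8). In the second, write $\theta=Ay+py$. By (4.7) and (4.8), the left side equals
$$\tfrac12(Ay)(1)^2-\tfrac12\|Ay\|^2+\tfrac p2\langle Ay,y\rangle .$$
The last two terms equal the right side, because $sG'-\frac12G=\frac12(ps-s^2)/(s+p)^2$.

By (2.1) and (4.1), $F$ is a nonnegative combination of such functions $G$. So (4.9) holds for $F$, and
$$\mathcal K(z,Xz)\ge\sum_n\big(c_n^2F(\mu_n)+\mu_nF'(\mu_n)\big)\langle\theta,o_n\rangle^2 .$$
Lemma 4.2 gives (4.6). Keeping the terms $\frac12(Ay)(1)^2$ gives the last assertion. ∎

## 5. Observability Uniformly in the Laminate

Let $\lambda_n=\omega_n^2$ be the eigenvalues of $\mathcal K$ relative to $\mathcal M$, in nondecreasing order. Let $\varphi_n$ be corresponding $\mathcal M$-orthonormal modes, and let $b_n:=\varphi_n(1)$. Put $\Lambda_0=0$.

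**Lemma 5.1.** *Whenever the indices are defined,*

(i) $\Lambda_{n-1}\le\lambda_n\le\Lambda_{n+1}$;

(ii) $b_n^2\ge2\gamma$ *and* $\max|\varphi_1|\lesssim1$;

(iii) $\omega_1\ge\ell/2$ *and* $\omega_{n+1}-\omega_n\ge n/34$.

*Proof.* (i) The space $V_0=\{z\in V:z(1)=0\}$ has codimension one in $V$. It also has codimension one in the space of cosine-type functions of finite energy, where the eigenvalues are $\Lambda_n$. By the min-max principle, the $n$th eigenvalue on $V_0$ lies in both $[\lambda_n,\lambda_{n+1}]$ and $[\Lambda_n,\Lambda_{n+1}]$. This gives (i).

(ii) By Lemma 4.3,
$$\gamma\lambda_n\le\mathcal K(\varphi_n,X\varphi_n)=\lambda_n\mathcal M(\varphi_n,X\varphi_n)\le\tfrac12\lambda_nb_n^2.$$
By Lemma 4.1, part (i), and the monotonicity of $F$ and $F(s)/s$,
$$\max|\varphi_1|^2\le4\lambda_1/F(\mu_1)\le4\sigma_2^2\mu_2/\mu_1.$$
This is bounded for $0\le h\le\frac12$.

(iii) Lemma 4.1 gives $\mathcal M(z,z)\le4\ell^{-2}\mathcal K(z,z)$, so $\omega_1\ge\ell/2$. Let $\kappa_n=(\omega_n/\ell)^{1/2}$. By (i) and (4.4), $\kappa_n\ge\sigma_{n-1}\ge2n-3$ for $n\ge2$. Thus $\kappa_n\ge n/2$ for all $n$.

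Choose $z\in\operatorname{span}\{\varphi_n,\varphi_{n+1}\}$ with $\|\mathsf az\|=1$ and $z(1)=0$. By (4.3) and Lemma 4.1,
$$\|\theta\|^2\le\|\mathsf az\|\,\|\delta\theta\|\le\kappa_{n+1}^2,\qquad \|\mathsf aXz\|\le\|\theta\|+\tfrac12\le2\kappa_{n+1}.$$
Since $\mathcal M(z,Xz)\le0$,
$$\gamma\lambda_n\le\mathcal K(z,Xz)-\lambda_n\mathcal M(z,Xz)\le2\kappa_{n+1}(\lambda_{n+1}-\lambda_n).$$
If $\omega_{n+1}\le2\omega_n$, this yields $\omega_{n+1}-\omega_n\ge\gamma\ell\kappa_n/(6\sqrt2)\ge n/34$. Otherwise $\omega_{n+1}-\omega_n\ge\omega_n\ge n^2/4$. ∎

**Lemma 5.2.** *For $1\le n<N$,*
$$|b_n|\le\sigma_{n+1}\,\frac{\Lambda_{n+1}-\Lambda_{n-1}}{\Lambda_n}.$$

*Proof.* Let $w_j=\langle\mathsf a\varphi_n,e_j\rangle$, so that $|w_j|\le1$. Since $\langle1,e_j\rangle=o_j(1)/\sigma_j$, the coefficients of $\varphi_n$ in (4.3) are
$$u_j=w_j+\sqrt2(-1)^jb_n/\sigma_j.$$
Testing the eigenvalue equation with $e_n-e_{n+1}\in V$ gives
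$$c_n(\Lambda_nu_n-\lambda_nw_n)=c_{n+1}(\Lambda_{n+1}u_{n+1}-\lambda_nw_{n+1}).$$
The two terms containing $b_n$ add up, because of the alternating sign. Hence
$$\sqrt2\,|b_n|\Big(\frac{c_n\Lambda_n}{\sigma_n}+\frac{c_{n+1}\Lambda_{n+1}}{\sigma_{n+1}}\Big)\le c_n|\Lambda_n-\lambda_n|+c_{n+1}|\Lambda_{n+1}-\lambda_n|.$$
The left side is at least $|b_n|(c_n+c_{n+1})\Lambda_n/\sigma_{n+1}$. By Lemma 5.1(i), the right side is at most $(c_n+c_{n+1})(\Lambda_{n+1}-\Lambda_{n-1})$. ∎

The following form of Ingham's inequality is due to Haraux [8]; see [12] for the dependence of the constants.

**Lemma 5.3.** *Let $(\nu_n)_{n\in\mathbb Z}$ satisfy $\nu_{n+1}-\nu_n\ge g_0>0$ for all $n$, and $\nu_{n+1}-\nu_n\ge g_\infty>0$ for $|n|\ge n_0$. If $T>2\pi/g_\infty$, then $\int_0^T|\sum\alpha_ne^{i\nu_nt}|^2dt$ is bounded above and below by positive multiples of $\sum|\alpha_n|^2$. The multiples depend only on $g_0,g_\infty,n_0,T$.*

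Denote by $\Gamma(T)$ the largest constant for which all solutions satisfy
$$\int_0^T|\dot z(1,t)|^2dt\ge\Gamma(T)\,E(0).$$

**Theorem 5.4.** *Let $T>0$. For every laminate and every $N\ge2$,*

(i) *the solutions of the PDE satisfy $\int_0^T|\dot z(1,t)|^2dt\asymp_TE(0)$;*

(ii) *the model (ST) satisfies $\Gamma(T)\asymp_T1$;*

(iii) *the model (OR) satisfies $\Gamma(T)\gtrsim_Th^2+1/\ell$.*

*Proof.* Write $z=\sum\omega_n^{-1}(\alpha_n\cos\omega_nt+\beta_n\sin\omega_nt)\varphi_n$, so that $E=\frac12\sum(\alpha_n^2+\beta_n^2)$. By Lemma 5.1(iii), Lemma 5.3 applies to the frequencies $\pm\omega_n$ with parameters depending only on $T$. A finite sequence is first extended with the same gap bounds. Thus
$$\int_0^T|\dot z(1,t)|^2dt\asymp_T\sum_nb_n^2(\alpha_n^2+\beta_n^2).$$
Lemma 5.1(ii) now gives all the lower bounds, and the upper bound in (ii).

For the PDE, $\Lambda/k^4$ is nonincreasing. With the convention $k_0=0$, Lemma 5.2 gives
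$$|b_n|\le k_{n+1}\,\frac{k_{n+1}^4-k_{n-1}^4}{k_n^4}\lesssim1.$$
This proves the upper bound in (i), and it defines the trace of finite-energy solutions by density. ∎

## 6. Locking of the Order-reduced Model

For $0\le r<N$, let $\Gamma_r(T)$ be the largest constant in
$$\int_0^T\sum_{j=N-r}^N|\dot z_j|^2dt\ge\Gamma_r(T)\,E(0).$$
In particular, $\Gamma_0=\Gamma$.

**Theorem 6.1.** *Consider (OR) with any number of layers, $N\ge2$ and $T>0$.*

(i) *If $h^2P\le4C$, then*
$$\Gamma(T)\asymp_T h^2+\frac1\ell .$$

(ii) *If $h^2P\le2C$ and $1\le r<N$, then also $\Gamma_r(T)\asymp_{T,r}h^2+1/\ell$.*

**Remark 6.2.** Along any sequence of meshes and laminates with $h\to0$ and $h^2P\le4C$, the model (OR) is uniformly observable if and only if $\ell$ stays bounded. The mechanism differs from that in [6, 9]. By Lemma 5.1(iii) the frequencies remain separated, but in a whole band of modes the free end hardly moves.

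*Proof.* The lower bounds follow from Theorem 5.4(iii). Let $\rho=h+\ell^{-1/2}$, so that $\rho^2\asymp h^2+1/\ell$. By testing with a single mode, it suffices to find $\varphi_n$ which is $O(\rho)$ at the observed nodes. If $\rho>\frac18$, take $\varphi_1$ and use Lemma 5.1(ii). Assume from now on that $\rho\le\frac18$.

(i) The hypothesis means $\varepsilon p_i\le1$, so $p_i/(\mu+p_i)\le c^2$. Hence $\mu f'(\mu)\le\mu+c^2f(\mu)$, and (4.4) gives
$$q\le2c^2+\frac1{\ell^2c^2}.\tag{6.1}$$
Moreover, differentiating $\Lambda=\sigma^2f(\mu)$ gives
$$\frac{d}{dk}\log\Lambda=\frac{2q}{\sigma c}.\tag{6.2}$$

Consider the band of indices
$$\mathcal N:=\{n:\ \rho\le1-h(n+\tfrac12)\le2\rho\}\subset\{2,\dots,N-1\}.$$
It has at least $\rho/(2h)$ elements. For $n\in\mathcal N$ and $k\in[k_{n-1},k_{n+1}]$, the number $1-hk/\pi$ lies in $[\rho,4\rho]$. Therefore $\rho\le c\le2\pi\rho$ and $\sigma\asymp1/h$. Since $\ell^{-2}\le\rho^4$, (6.1) gives $q\lesssim\rho^2$. Then (6.2) gives $\log(\Lambda_{n+1}/\Lambda_{n-1})\lesssim h\rho$, and Lemma 5.2 yields
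$$|b_n|\lesssim\rho\qquad(n\in\mathcal N).\tag{6.3}$$
This proves (i).

(ii) Constants may now depend on $r$. The functions $\mathsf a\varphi_n$ form an orthonormal basis of the midpoint functions, so $\sum_n(\mathsf a\varphi_n)^2=1/h$ at each midpoint. Averaging over $\mathcal N$ gives a mode $z=\varphi_n$, $n\in\mathcal N$, for which $v=\mathsf az$ is $O(\rho^{-1/2})$ at the last $r+1$ midpoints. By (6.3) and $z_j=2v_{j+1/2}-z_{j+1}$,
$$|\delta^3z|\lesssim h^{-3}\rho^{-1/2}\quad\text{at the last $r$ midpoints}.\tag{6.4}$$

Let $\tau=\sum\tau_i$. Then $\varepsilon\tau\ge\ell^2-1\ge\frac12\rho^{-4}\ge\rho^{-2}\ge\varepsilon\mu_{n+1}$. Since $\lambda_n\le\Lambda_{n+1}\le(\mu_{n+1}+\tau)/\varepsilon$,
$$h^2\lambda_n\lesssim\tau,\qquad h^2\tau\gtrsim\rho^{-4}.\tag{6.5}$$

For $y\in\mathbb R^m$ put $|y|_\tau^2=\sum\tau_iy_i^2/\tau$, and let $\eta=(\eta_i)$ be as in Lemma 4.3. We show by downward induction that
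$$|v_{j-1/2}|+h|\theta_j|+h|\eta(x_j)|_\tau\lesssim\rho,\qquad N-r+1\le j\le N.\tag{6.6}$$
Lemma 4.3 with its additional term gives
$$\varepsilon\theta_N^2+\frac{\tau}{\lambda_n}|\eta(1)|_\tau^2\le b_n^2.$$
Together with (6.3), (6.5) and $v_{N-1/2}=z_N-\frac h2\theta_N$, this is (6.6) for $j=N$.

Assume (6.6) for the indices $j,\dots,N$, where $j\ge N-r+2$. Summing the equations of motion from the tip gives
$$|R_{j-1/2}|\le h\lambda_n\sum_{l=j}^N|v_{l-1/2}|\lesssim h\lambda_n\rho.$$
Since $R=-\delta^3z+\sum\tau_i\mathsf a\eta_i$, (6.4) and (6.5) imply
$$h\Big|\sum_i\frac{\tau_i}\tau\eta_i(x_{j-1})\Big|\lesssim\rho+\rho^{7/2}\lesssim\rho.\tag{6.7}$$
On the other hand, the equation $-\delta^2\eta_i+p_i\mathsf a^2\eta_i=-\delta^2\theta$ at $x_j$ reads
$$(1-\varepsilon p_i)\big(\eta_i(x_{j-1})+\eta_i(x_{j+1})\big)-2(1+\varepsilon p_i)\eta_i(x_j)=\theta_{j-1}-2\theta_j+\theta_{j+1}.$$
For $j=N$, the values at $x_{N+1}$ equal those at $x_{N-1}$. Since $\frac12\le1-\varepsilon p_i\le1$, in all cases
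$$\eta_i(x_{j-1})=\frac{\theta_{j-1}}{1-\varepsilon p_i}+d_i,\qquad h|d|_\tau\lesssim\rho.$$
Averaging with the weights $\tau_i/\tau$ and using (6.7) gives $h|\theta_{j-1}|\lesssim\rho$. The bounds for $\eta(x_{j-1})$ and for $v_{j-3/2}=v_{j-1/2}-h\theta_{j-1}$ follow. This completes the induction.

Finally, (6.3), (6.6) and $z_j=2v_{j+1/2}-z_{j+1}$ give $|z_j|\lesssim\rho$ for $N-r\le j\le N$. ∎

## 7. Tip Velocity Feedback and Examples

The feedback $z'''-B^T\phi=\xi\dot z$ at $x=1$, and its discrete versions, change (4.2) into
$$\mathcal M(\ddot z,\zeta)+\mathcal K(z,\zeta)+\xi\dot z(1)\zeta(1)=0,$$
so that $\dot E=-\xi\dot z(1)^2$. Let $t_{1/2}$ be the infimum of the times at which every solution satisfies $E(t)\le\frac12E(0)$.

**Theorem 7.1.** *Let $0<\xi\le1$. For all three models, every laminate and every $N\ge2$,*
$$E(t)\le\tfrac{11}7e^{-\gamma\xi t/22}E(0).$$
*Moreover, $t_{1/2}\asymp1/\xi$ for the PDE and (ST), whereas for (OR) with $h^2P\le4C$,*
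$$t_{1/2}\asymp\frac1{\xi\,(h^2+1/\ell)}.$$

*Proof.* For the PDE it suffices to consider strong solutions. The decay follows from the usual perturbed energy. Let
$$\chi=Xz-\tfrac\gamma2z,\qquad H=\mathcal M(\dot z,\chi).$$
By Lemma 4.1, $\max|\chi|\le2\ell^{-1}\mathcal K(z,z)^{1/2}$, and so $|H|\le2E/\ell$. By Lemma 4.3, Young's inequality and $\gamma\ell^2\ge\frac12$,
$$\dot H\le\tfrac12\dot z(1)^2-\gamma E-\xi\dot z(1)\chi(1)\le9\dot z(1)^2-\tfrac\gamma2E.$$
Thus $L=E+\frac\xi9H$ satisfies $\frac79E\le L\le\frac{11}9E$ and $\dot L\le-\frac{\gamma\xi}{22}L$. This proves the decay estimate and $t_{1/2}\le26/(\gamma\xi)$.

For the reverse bound, damped and undamped solutions are compared, as in [5]. Let $z^0=\omega_n^{-1}\cos(\omega_nt)\varphi_n$, and let $z$ be the damped solution with the same data. The energy of $z-z^0$ at time $t$ equals
$$-\xi\int_0^t\dot z(1)\big(\dot z(1)-\dot z^0(1)\big)\,ds.$$
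It is nonnegative, so $\int_0^t\dot z(1)^2ds\le\int_0^t\dot z^0(1)^2ds\le b_n^2t$. Hence $E(t)\ge\frac12-\xi b_n^2t$, while $E(0)=\frac12$. Therefore $t_{1/2}\ge1/(4\xi b_n^2)$. Take $n=1$ for the PDE and (ST), and the mode found in Theorem 6.1(i) for (OR). ∎

**Example 7.2.** The PZT-rubber-aluminum beam simulated in [13] has $B^2/C\approx40$, $P/C\approx84$ and $h=1/21$. It violates (1.2), which requires $B^2/C<2/5$. However, $\ell\approx1.01$, so Theorems 5.4 and 7.1 show that (OR) does not lock for these data.

**Example 7.3.** Let $m=1$, $P\le C$, and let $\tau=B^2/C$ be large. For (OR), Theorem 6.1 gives
$$\Gamma(T)\asymp_Th^2+\frac1{1+h\sqrt\tau}.$$
In order of magnitude, refining the mesh first makes the sensor worse. The constant falls to $\tau^{-1/3}$ at $h\asymp\tau^{-1/6}$. It returns to order one only when $h\lesssim\tau^{-1/2}$. For (ST) it is of order one on every mesh.

## 8. Conclusions and Future Directions

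The tip sensor of a Mead-Marcus cantilever performs comparably for all laminates, in any positive time. The conservative order-reduced model does not share this property. When $h^2P\le4C$, its observability constant has the exact order $h^2+1/\ell$, and the half-life under feedback with gain at most one grows by the reciprocal factor. The staggered model keeps the same mass and bending matrices and is free of this defect.

Two questions are left open. For laminates violating $h^2P\le4C$, only the lower bound on $\Gamma(T)$ is proved here, and its exact order is not determined. It is also natural to ask whether order-reduced Rao-Nakra beams, which retain the longitudinal inertia of the layers, lock in a similar way.

## References

[1] A.K. Aydın, A propagation condition for uniform boundary observability of semi-discrete wave equations in one dimension. arXiv:2612.47355.

[2] A.K. Aydin, A.Ö. Özer and J. Walterman, A novel finite difference-based model reduction and a sensor design for a multilayer smart beam with arbitrary number of layers. *IEEE Control Syst. Lett.* 7 (2023) 1548–1553.

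[3] I. Babuška and M. Suri, On locking and robustness in the finite element method. *SIAM J. Numer. Anal.* 29 (1992) 1261–1293.

[4] C. Castro and S. Micu, Boundary controllability of a linear semi-discrete 1-D wave equation derived from a mixed finite element method. *Numer. Math.* 102 (2006) 413–462.

[5] A. Haraux, Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps. *Portugal. Math.* 46 (1989) 245–258.

[6] J.A. Infante and E. Zuazua, Boundary observability for the space semi-discretizations of the 1-D wave equation. *M2AN Math. Model. Numer. Anal.* 33 (1999) 407–438.

[7] S.W. Hansen, Several related models for multilayer sandwich plates. *Math. Models Methods Appl. Sci.* 14 (2004) 1103–1132.

[8] A. Haraux, Séries lacunaires et contrôle semi-interne des vibrations d'une plaque rectangulaire. *J. Math. Pures Appl.* 68 (1989) 457–465.

[9] L. León and E. Zuazua, Boundary controllability of the finite-difference space semi-discretizations of the beam equation. *ESAIM: COCV* 8 (2002) 827–862.

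[10] J. Liu and B.-Z. Guo, Uniformly semidiscretized approximation for exact observability and controllability of one-dimensional Euler–Bernoulli beam. *Systems Control Lett.* 156 (2021) 105013.

[11] D.J. Mead and S. Markus, The forced vibration of a three-layer, damped sandwich beam with arbitrary boundary conditions. *J. Sound Vib.* 10 (1969) 163–175.

[12] S. Micu and E. Zuazua, Boundary controllability of a linear hybrid system arising in the control of noise. *SIAM J. Control Optim.* 35 (1997) 1614–1637.

[13] A.Ö. Özer and A.K. Aydin, A novel sensor design for a cantilevered Mead-Marcus-type sandwich beam model by the order-reduction technique. *ESAIM: COCV* 29 (2023) 74.

[14] J.-M. Wang, B.-Z. Guo and B. Chentouf, Boundary feedback stabilization of a three-layer sandwich beam: Riesz basis approach. *ESAIM: COCV* 12 (2006) 12–34.
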